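# Sharp covariate growth rates for logistic model selection under linearly growing Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic regression with a fixed number $M$ of regressors, a single nonrandom sequence of covariates $x_n$, and Fisher information whose eigenvalues are of exact order $n$. Mielniczuk and Teisseyre proved that BIC and two p-value criteria are then consistent if $\|x_n\|^2=o(n/\log n)$. We show that for BIC and the minimal p-value criterion $\|x_n\|^2=o(n\log n)$ suffices, and that $\|x_n\|^2=o(n\log n/\log\log\log n)$ gives strong consistency. Examples show that neither $o$ can be replaced by $O$ once $M$ is large enough, which for BIC means $M\ge6$. For weak consistency of BIC the number six is optimal, since for $M\le5$ the rate $O(n\log n\log\log n)$ is allowed. At the rate $n\log n(\log\log n)^{1+\varepsilon}$ and for $M\ge2$, no selection rule is always consistent. For the maximal p-value criterion with a regular scaling $a_n$, the sharp rate in sufficiently large fixed dimension is $o(na_n)$.

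**Keywords:** logistic regression, model selection, BIC, p-values, unbounded covariates, strong consistency

## 1 Introduction

Consistency of model selection in logistic regression is usually proved under two kinds of assumptions: the Fisher information grows regularly, and the covariates do not grow too fast. For linearly growing information, Mielniczuk and Teisseyre [8] proved consistency of BIC and of the minimal and maximal p-value criteria under the condition $\|x_n\|^2\log n/n\to0$. Earlier, Qian and Field [9] obtained strong consistency of BIC from $\|x_n\|^2\log\log n/n\to0$ and further technical conditions. Both results stay in the range $\|x_n\|^2=o(n)$, where the log-likelihood is locally quadratic (cf. [6]).

In this paper we determine how far the growth condition can be relaxed. The threshold lies beyond the locally quadratic range. For BIC with at least six regressors it is
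$$\|x_n\|^2=o(n\log n),$$
so the logarithm in the condition of [8] moves from the denominator to the numerator. In the same dimensions strong consistency is decided by a series test, with critical rate $n\log n/\log\log\log n$. With at most five regressors BIC is weakly consistent even beyond $n\log n$. Sharpness is always understood in the worst case over the designs obeying a given growth bound.

Section 2 recalls the model and the criteria. Section 3 contains the results, their relation to earlier work and the proof of the weak consistency theorem. The counterexamples are constructed in Section 4, and the remaining proofs are in the Appendix.

## 2 The model and the selection criteria

### 2.1 The logistic model

Let $x_1,x_2,\ldots\in\mathbf R^M$ be nonrandom and let $y_1,y_2,\ldots\in\{0,1\}$ be independent, with
$$P(y_i=1)=\pi_i=\frac{\exp(x_i'\beta)}{1+\exp(x_i'\beta)}.$$
None of $M$, $\beta$, $x_i$ depends on the sample size $n$. We write $P_b$ for the law of the responses under another parameter $b$. Put
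$$w_i=\pi_i(1-\pi_i),\qquad s_n=\sum_{i\le n}(y_i-\pi_i)x_i,\qquad I_n=\mathbf Es_ns_n'=\sum_{i\le n}w_ix_ix_i'.$$
Let $l_n$ be the log-likelihood and let $\psi_i(u)=\log(1-\pi_i+\pi_ie^u)$. The function
$$G_n(h)=l_n(\beta+h)-l_n(\beta)=\sum_{i\le n}\{y_ix_i'h-\psi_i(x_i'h)\}=s_n'h-\sum_{i\le n}\{\psi_i(x_i'h)-\pi_ix_i'h\}\tag{1}$$
is concave and $G_n(0)=0$. For each $h$, $e^{G_n(h)}$ is a martingale with mean one. Since $|\psi_i'''|\le\psi_i''$ (cf. [1]),
$$e^{-|u|}w_i\le\psi_i''(u)\le e^{|u|}w_i.\tag{2}$$

A model is a subset $j$ of $f=\{1,\ldots,M\}$, and $p_j$ is its size. The empty model is denoted by $0$ and the support of $\beta$ by $t$. Let $\hat l_j$ be the supremum of $l_n$ over vectors supported in $j$, and let $D^n_{jk}=2(\hat l_k-\hat l_j)$. Define
$$\Lambda_n=\sup_hG_n(h),\qquad W_n=\min_{j\not\supseteq t}D^n_{jf},$$
with $W_n=\infty$ if $t=0$. Note that $0\le D^n_{jk}\le2\Lambda_n$ whenever $t\subseteq j\subseteq k$.

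### 2.2 Selection criteria

Let $p(x|d)=P(\chi^2_d>x)$, and let $0\le a_n=O(\log n)$. We study the three criteria of [8].

* **BIC** minimizes $-2\hat l_j+p_j\log n$.
* **The minimal p-value criterion (mPVC)** minimizes $e^{p_ja_n}p(D^n_{0j}|p_j)$, with the convention $p(D^n_{00}|0)=e^{a_n}/\sqrt n$.
* **The maximal p-value criterion (MPVC)** maximizes $e^{-p_ja_n}p(D^n_{jf}|M-p_j)$, with $p(D^n_{ff}|0)=1$. Here $a_n\to\infty$ is required.

A selector $\hat t$ is *consistent* if $P(\hat t=t)\to1$. It is *strongly consistent* if almost surely $\hat t=t$ for all large $n$. To each criterion we attach its effective penalty
$$c_n=\log n\ \ \text{(BIC)},\qquad c_n=\log n+2a_n\ \ \text{(mPVC)},\qquad c_n=2a_n\ \ \text{(MPVC)}.$$
Let $q_0$ be the least positive integer with $q_0\ge\limsup c_n/\log n$, and put $M_0=4q_0+2$. Thus $M_0=6$ for BIC and for mPVC with $a_n=0$. For the scaling $a_n=\frac12\log n$ used in the experiments of [8], $M_0=10$ for mPVC and $M_0=6$ for MPVC.

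### 2.3 Restricted search

In the initial ordering (IO) method of [8], the variables $i$ are sorted by decreasing $D^n_{(f\setminus\{i\})f}$. The criterion is then optimized over the $M+1$ initial segments of this list only.

## 3 Consistency thresholds of the criteria

Throughout, $g_n\ge1$ is a nondecreasing sequence. We use two conditions.

**(A1)** $\gamma n\le\lambda_{\min}(I_n)\le\lambda_{\max}(I_n)\le\kappa n$ for some $\gamma,\kappa>0$ and all $n\ge n_0$.

**(G)** $\|x_n\|^2=O(ng_n)$.

Let $\mathcal D_M(g)$ be the class of pairs $((x_i),\beta)$ in dimension $M$ which satisfy (A1) and (G). Condition (A1) is that of [8]. Their condition (A2), $\|x_n\|^2\log n/n\to0$, is stronger than (G) with $g_n\equiv1$. The letters $c,C$ denote positive constants, which may depend on the pair and may change from line to line.

The first proposition replaces the quadratic approximation of the likelihood. Let
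$$V_n(\theta)=\sum_{i=1}^n\min\Big\{\theta^2,\frac1{ig_i}\Big\}.$$

**Proposition 1.** *Under (A1) and (G) there are $c,C$ with the following property. Let $n_0\le N\le N'$, $\lambda\ge1$, $r>0$, $R=r\sqrt{N'g_{N'}}\ge2$ and $T\ge C(\lambda+\log R)$. Then with probability at least $1-Ce^{-cV_N(r/T)}-C\lambda^{-2}$, simultaneously for all $N\le n\le N'$,*
$$\Lambda_n\le C(\lambda+\log R)\qquad\text{and}\qquad\sup_{\|h\|\ge r}G_n(h)\le-T.$$

The second proposition is the matching example.

**Proposition 2.** *Let $q\ge1$ be an integer, $M\ge4q+2$ and $0<\varepsilon\le1/20$. Let $N_k<n_k\le N_{k+1}$ be positive integers such that $b_k=\log(n_k/N_k)$ satisfies $\sum_kb_k^{-1/2}<\infty$. There exist a pair in $\mathcal D_M(g)$ with $t=\{1,\ldots,M-1\}$, and independent events $A_k$, such that*
$$P(A_k)\ge\exp(-q-2\varepsilon b_k/g_{N_k})$$
*for large $k$. Almost surely, for all large $k$, the event $A_k$ implies $D^{n_k}_{tf}\ge1.3\,qb_k$.*

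The third shows that five regressors leave no room for such an example at the level of the BIC penalty. The exponent in it is not optimized.

**Proposition 3.** *Assume $M\le5$, $\beta\ne0$, (A1), and (G) with $g_n=O(\log^2n)$. Let $r_n=(\log n)^{-170}$. Then $\log n-2\sup_{\|h\|\le r_n}G_n(h)\to\infty$ in probability.*

The following lemma translates these bounds into statements about the criteria.

**Lemma 1.** *Assume (A1) and consider any of the three criteria.*

*(i) If $\Lambda_n/c_n\to0$ and $W_n/\log n\to\infty$ in probability (almost surely), the criterion is consistent (strongly consistent). For BIC and mPVC with $t\neq0$, the first assumption may be replaced by $\log n-2\Lambda_n\to\infty$.*

*(ii) If $p_t=M-1\ge1$, there is $C$ such that almost surely, for all large $n$, $D^n_{tf}>c_n+C$ implies that $f$ is strictly preferred to $t$.*

We can now state the main results.

**Theorem 1.** *Consider any of the three criteria.*

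*(i) If $g_n=o(c_n)$, the criterion is consistent for every pair in $\mathcal D_M(g)$ and every $M$.*

*(ii) If $g_n\ne o(\log n)$ and $M\ge M_0$, it is inconsistent for some pair in $\mathcal D_M(g)$.*

*(iii) Let $a_n$ be nondecreasing with $a_{n^2}=O(a_n)$. If $g_n\ne o(a_n)$, then for every sufficiently large $M$, MPVC is inconsistent for some pair in $\mathcal D_M(g)$.*

For BIC and mPVC, $c_n$ is of order $\log n$, so for $M\ge M_0$ parts (i) and (ii) give a necessary and sufficient condition. Taking $g_n=\max\{1,\max_{i\le n}\|x_i\|^2/i\}$ shows that for these two criteria (A2) can be replaced by $\|x_n\|^2=o(n\log n)$. The tolerance of MPVC depends on its scaling. For $a_n=\log\log n$, for instance, its threshold is $o(n\log\log n)$.

**Theorem 2.** *Consider BIC, mPVC, or MPVC with $\liminf a_n/\log n>0$. If*
$$\sum_{n\ge2}\frac{n^{-c/g_n}}{n\log n}<\infty\quad\text{for every }c>0,\tag{3}$$
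*the criterion is strongly consistent for every pair in $\mathcal D_M(g)$ and every $M$. If (3) fails and $M\ge M_0$, it is not strongly consistent for some pair in $\mathcal D_M(g)$.*

Condition (3) holds if $g_n=o(\log n/\log\log\log n)$ and fails if $g_n$ is of exact order $\log n/\log\log\log n$.

**Theorem 3.** *(i) Let $M\le5$ and $g_n=O(\log^2n)$, and suppose that*
$$\sum_{(\log n)^A<i\le n}\frac1{ig_i}\to\infty\quad\text{for every }A>0.$$
*Then BIC and mPVC are consistent for every pair in $\mathcal D_M(g)$.*

*(ii) Let $M\ge2$ and $\sum_n1/(ng_n)<\infty$. Then $\mathcal D_M(g)$ contains two pairs with the same design such that no selector is consistent for both.*

Part (i) covers $g_n\sim\log n\log\log n$, and part (ii) covers $g_n\sim\log n(\log\log n)^{1+\varepsilon}$ for $\varepsilon>0$. In particular, $M_0=6$ in Theorem 1(ii) cannot be lowered for BIC. We do not determine the threshold for strong consistency when $M<M_0$.

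The closest positive results known to us are [8] and [9]. We quote the growth condition of [9] in the form given to it in [8]. Strong consistency was extended to other binomial models in [10], and to generalized linear models with bounded covariates in [13]. Under (A1), Theorems 1 and 2 enlarge the admissible order of $\|x_n\|^2$ for BIC by the factors $\log^2n$ and $\log n\log\log n/\log\log\log n$ over [8] and [9], respectively.

On the negative side, Chardon, Pathak and Zhivotovskiy [2] proved that the worst-case quantiles of $\Lambda_n$ have order $\log n$ for fixed $M\ge3$. Their worst case is taken for each $n$ over all designs and parameters. Our example uses their mechanism of separating a rare response from the remaining ones. Here this has to be achieved with one parameter and one design sequence satisfying (A1) and (G), and with a gain that exceeds the penalty.

**Corollary 1.** *Theorems 1, 2 and 3(i) also hold for the criteria with initial ordering.*

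**Proof of Theorem 1.** Let $\lambda$ be large, with $\lambda\le\frac15\log N$, $N\le N'\le Ne^\lambda$ and $g_{N'}\le e^\lambda$. Apply Proposition 1 with $T=e^\lambda$ and $r=e^{2\lambda}/\sqrt N$. Then $2\lambda\le\log R\le3\lambda$ and
$$V_N(r/T)\ge\sum_{Ne^{-2\lambda}\le i\le N}\frac1{ig_N}\ge\frac\lambda{g_N}.$$
For large $N$ we have $r\le N^{-1/10}<\min_{k\in t}|\beta_k|$. Hence all parameters of a model $j\not\supseteq t$ lie at distance at least $r$ from $\beta$, and
$$P\{\Lambda_n\le C\lambda\text{ and }W_n\ge e^\lambda\text{ for all }N\le n\le N'\}\ge1-Ce^{-c\lambda/g_N}-C\lambda^{-2}.\tag{4}$$

(i) Take $N=N'=n$. The choice $\lambda=\varepsilon c_n$, with $\varepsilon$ arbitrarily small, gives $\Lambda_n/c_n\to0$ in probability. The choice $\lambda=\frac15\log n$ gives $W_n/\log n\to\infty$ in probability. Lemma 1(i) applies.

(ii) Choose a rapidly increasing sequence $N_k$ with $g_{N_k}\ge c\log N_k$. Use Proposition 2 with $n_k=N_k^{10}$, $q=q_0$ and $\varepsilon=1/20$. Then $b_k=9\log N_k$, so $P(A_k)$ is bounded away from zero. Moreover,
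$$1.3q_0b_k=1.17q_0\log n_k>c_{n_k}+C$$
for large $k$. Lemma 1(ii) shows that along $n_k$ the error probability is at least $P(A_k)-o(1)$.

(iii) Choose a rapidly increasing $N_k$ with $g_{N_k}\ge ca_{N_k}$, and put $n_k=\lceil N_k\exp(a_{N_k})\rceil$. Then $a_{N_k}\le b_k\le a_{N_k}+1$, so for each fixed $q$ the probability $P(A_k)$ is bounded away from zero. Since $n_k\le N_k^C$, the assumptions on $a_n$ give $a_{n_k}\le C_1b_k$ for some $C_1$. Take $q\ge2C_1$ and conclude as in (ii). □

**Proof of Corollary 1.** If $W_n>2\Lambda_n$, all variables in $t$ precede the others, so $t$ belongs to the IO family. Hence Lemma 1(i) holds for IO. The full model always belongs to that family, so Lemma 1(ii) still excludes the choice of $t$. The criteria enter the proofs only through Lemma 1. □

## 4 Counterexamples

### 4.1 Overfitting: proof of Proposition 2

Take $\beta=(1,\ldots,1,0)'$ and write a covariate vector as $x=(\alpha-\sum_jz_j,\ z,\ \zeta)$ with $z\in\mathbf R^{M-2}$. Then
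$$x'\beta=\alpha,\qquad x'h=\alpha\tau+z'\xi+\zeta\sigma,$$
where $\tau=h_1$, $\xi_j=h_{j+1}-h_1$ and $\sigma=h_M$. This linear change of variables preserves (A1) and (G). From now on we write $x=(\alpha,z,\zeta)$ and $h=(\tau,\xi,\sigma)$. Model $t$ corresponds to $\sigma=0$.

**The design.** Put $\ell_i=\sqrt{ig_i}$ and split the indices into residue classes modulo $2M-2$.

* One class consists of *anchors* $x_i=(-1,0,0)$.
* For each $j\le M-2$ and each sign, one class consists of *carriers*
$$x_i=(\alpha_i,\ \pm\ell_ie_j,\ -2\ell_i),\qquad\alpha_i=\operatorname{logit}(\varepsilon/\ell_i^2).$$
* The last class holds the *traps* defined next. Its unused places are filled with anchors.

For each large $k$ let $m=m_k=\lfloor e^{0.7b_k}\rfloor\le n_k^{0.7}$. Choose $m$ unit vectors in $\mathbf R^4$ at mutual distances at least $cm^{-1/3}$. Their pairwise inner products are at most $1-cm^{-2/3}$. Divide the first $4q$ coordinates of $z$ into $q$ blocks of four, and let $v^{(j)}\in\mathbf R^{M-2}$ be the vector $v$ placed in block $j$. For each chosen $v$ and each $j\le q$, put the trap
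$$\big(\operatorname{logit}(1/m),\ \sqrt{n_k}\,v^{(j)},\ -\sqrt{n_k}\big)$$
at a place of the last class in $(n_k/2,n_k]\subset(N_k,n_k]$.

Condition (G) clearly holds, and all $\pi_i\le1/2$. Along each carrier class, $\sqrt{w_i}\,x_i\to\sqrt\varepsilon\,(0,\pm e_j,-2)$. These limits and the anchor span $\mathbf R^M$, so anchors and carriers alone satisfy (A1). The traps of stage $k$ add at most $3qn_k$ to the trace of $I_n$, and do so only if $n_k<2n$. As $n_k$ grows at least geometrically, (A1) holds for the whole design.

**The events.** Let $A_k$ be the event that all carriers in $(N_k,n_k]$ have response $0$ and that, in each of the $q$ blocks, exactly one trap of stage $k$ has response $1$. These events are independent, and
$$P(A_k)\ge(1-1/m)^{q(m-1)}\exp\Big(-2\sum_{N_k<i\le n_k}\frac\varepsilon{ig_i}\Big)\ge\exp(-q-2\varepsilon b_k/g_{N_k}).$$
We now drop the subscript $k$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $k$,
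$$\|s_N\|^2\le N\sqrt b,\qquad\|s_n\|^2\le n\sqrt b.\tag{5}$$

**The full model.** On $A_k$ let $v_j$ be the unit vector of the trap with response $1$ in block $j$. Put $\delta=e^{-b/2}\log m$, which tends to $0$, and
$$h=N^{-1/2}\Big(0,\ \sum_{j\le q}v_j^{(j)},\ 1-\delta\Big).$$
The shift $u=x'h$ is zero for anchors, nonpositive for carriers, and at most $\delta$ for traps of earlier stages. For the trap of the current stage with vector $v$ in block $j$,
$$u=\log m-e^{b/2}(1-v'v_j).$$
This equals $\log m$ if $v=v_j$. Otherwise it is negative for large $k$, because $e^{b/2}m^{-2/3}\ge e^{b/30}$.

Each of the $q$ traps with response $1$ therefore contributes at least $\log(m/2)$ to $G_n(h)$. Every other observation in $(N,n]$ contributes a nonnegative amount.

All shifts with $i\le N$ are at most $1$, and $\psi_i''(u)\le\psi_i'(u)\le e\pi_i\le2ew_i$ for $u\le1$. By (1) and (5),
$$G_N(h)\ge s_N'h-e\,h'I_Nh\ge-Cb^{1/4}.$$
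Consequently
$$\Lambda_n\ge0.7qb-Cb^{1/4}.\tag{6}$$

**The true model.** For a carrier and $u\ge0$,
$$\psi_i(u)-\pi_iu\ge0.4\min(\pi_iu^2,u).\tag{7}$$
Indeed, $\psi_i''\ge w_i\ge0.95\pi_i$ on $[0,2|\alpha_i|]$. For $u>2|\alpha_i|$ we have $\psi_i(u)\ge u+\log\pi_i\ge0.49u$, as $\pi_i\le1/20$.

Let $h=(\tau,\xi,0)$ with $\|h\|\le1$. If $|\tau|\ge\|\xi\|$, then by (2) each anchor contributes at least $c\|h\|^2$ to the last sum in (1). Otherwise $|\xi_j|\ge\|h\|/\sqrt{2M}$ for some $j$. Since $\alpha_i/\ell_i\to0$, the carriers with this $j$ and the sign of $\xi_j$ have $x_i'h\ge\ell_i|\xi_j|/2$ for all $i$ beyond a fixed index. By (7), each of them contributes at least $c\|h\|^2$. All terms of that sum are nonnegative, so in both cases
$$G_n(h)\le\|s_n\|\,\|h\|-cn\|h\|^2.$$
By (5) the right side is negative when $\|h\|=1$. Concavity now gives
$$\sup_{\sigma=0}G_n(h)\le C\|s_n\|^2/n\le C\sqrt b.$$
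Together with (6), this yields $D^n_{tf}\ge1.4qb-C\sqrt b\ge1.3qb$ for large $k$. □

### 4.2 Failure of all selectors: proof of Theorem 3(ii)

Let $\beta=(1,0,1,\ldots,1)'$ and $\beta^*=(1,1,\ldots,1)'$. Put $\ell_i=\sqrt{ig_i}$ and $\alpha_i=\operatorname{logit}(1/(2\ell_i^2))$. In the original coordinates, let the design cycle through the unit vectors $e_j$, $j\ne2$, and the two special types
$$\alpha_ie_1-\ell_ie_2,\qquad(\alpha_i-\ell_i)e_1+\ell_ie_2.$$
Under $\beta$ their linear predictors are $\alpha_i$ and $\alpha_i-\ell_i$. Under $\beta^*$ these two values are interchanged. The limits of $\sqrt{w_i}\,x_i$ along the two types are thus $-e_2/\sqrt2$ and $0$ under $\beta$, and $0$ and $(e_2-e_1)/\sqrt2$ under $\beta^*$. Hence both pairs belong to $\mathcal D_M(g)$.

Let $F$ be the event that all special observations have response $0$. Their success probabilities are at most $1/(2ig_i)$, so $F$ has positive probability under both parameters. Given $F$, the two laws of the responses coincide. Since the supports of $\beta$ and $\beta^*$ differ, the two error probabilities of any selector add up to at least $\min\{P_\beta(F),P_{\beta^*}(F)\}$ for every $n$. □

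### 4.3 Triangular arrays

It is essential that the design is a single sequence. Let $\beta=(1,1)'$ and, for sample size $n$, take $x_i=(1,0)'$ for $i<n$ and $x_n=\sqrt n(1,-1)'$. The eigenvalues of the information have order $n$, and $\max_i\|x_i\|^2=2n$.

The estimate of $\beta_1$ from the first $n-1$ observations tends to $1$ in probability. On the event $y_n=1$, which has probability $1/2$, model $\{1\}$ therefore fits the last observation with loss $o_P(1)$. On that event $D^n_{\{1\}f}=o_P(1)$, so BIC is inconsistent.

## Appendix

**Proof of Theorem 2.** Suppose that $\log N_{k+1}/\log N_k\to\theta>1$, and put $v_k=\log N_k/g_{N_k}$. The sum of $1/(n\log n)$ over $N_k\le n<N_{k+1}$ tends to $\log\theta$. In this range, for large $k$,
$$v_{k+1}/(2\theta)\le\log n/g_n\le2\theta v_k.$$
So (3) is equivalent to
$$\sum_ke^{-cv_k}<\infty\quad\text{for every }c>0,\tag{8}$$
and it implies $g_n=o(\log n)$.

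Assume (3), fix $\varepsilon\in(0,1/5)$ and let $N_k=\lceil\exp\{(1+\varepsilon/2)^k\}\rceil$. For large $k$, (4) applies with $N=N_k$, $N'=N_{k+1}$ and $\lambda=\varepsilon\log N_k$. By (8) the failure probabilities are summable. Hence almost surely $\Lambda_n\le C\varepsilon\log n$ and $W_n\ge n^{\varepsilon/2}$ for large $n$. The constant $C$ does not depend on $\varepsilon$, so Lemma 1(i) gives strong consistency.

If (3) fails, take $N_k=2^{10^k}$ and $n_k=N_{k+1}$. The series in (8) diverges for some $c$. Apply Proposition 2 with $q=q_0$ and $\varepsilon=\min(c/18,1/20)$. Then $\sum_kP(A_k)=\infty$, so almost surely infinitely many $A_k$ occur. As in the proof of Theorem 1(ii), $\hat t\neq t$ infinitely often. □

**Proof of Theorem 3(i).** If $\beta=0$, then $w_i=1/4$ and (A1) gives $\|x_n\|^2=O(n)$, so Theorem 1(i) applies. Otherwise use Proposition 1 with $N=N'=n$, $\lambda=\log n$, $T=\log^2n$ and $r=r_n$. We have
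$$V_n(r_n/T)\ge\sum_{(\log n)^{344}<i\le n}\frac1{ig_i}\to\infty.$$
With probability tending to one, therefore, $W_n\ge\log^2n$ and $\Lambda_n=\sup_{\|h\|\le r_n}G_n(h)$. Proposition 3 and Lemma 1(i) finish the proof. □

**Proof of Lemma 1.** By passing to subsequences, it suffices to treat almost sure convergence. For fixed $d\ge1$, the chi-square tail expansion ([8], Lemma 1(iii)) and continuity give, uniformly in $x\ge0$,
$$-2\log p(x|d)=x-(d-2)\log(2+x)+O(1).\tag{9}$$
All deviances are bounded in absolute value by $2n\log2$. If $\beta\ne0$, the inequalities
$$\tfrac12-\sqrt{w_i}\ge c\min\{(x_i'\beta)^2,1\}\ge cw_i(x_i'\beta)^2$$
and (A1) give
$$\mathbf Ee^{G_n(-\beta)/2}=\prod_{i\le n}\big(\tfrac12+\sqrt{w_i}\big)^{1/2}\le e^{-cn}.$$
Thus almost surely, for large $n$ and all $j\supseteq t$, we have $D^n_{0j}\ge-2G_n(-\beta)\ge cn$. In particular $\log(2+D^n_{0j})=\log n+O(1)$.

Let $Q_j$ be the value of BIC, twice the logarithm of the value of mPVC, or minus twice the logarithm of the value of MPVC. Each criterion minimizes $Q_j$. For $j\not\supseteq t$, (9) gives in all cases
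$$Q_j-Q_t\ge W_n-2\Lambda_n-O(\log n)\to\infty.$$
Let $j\supsetneq t$. For BIC, and for mPVC with $t\neq0$,
$$Q_j-Q_t=(p_j-p_t)c_n-D^n_{tj}+O(1).\tag{10}$$
For mPVC with $t=0$ we have $Q_j-Q_t\ge\log n-C(1+\Lambda_n)$. For MPVC we have $Q_j-Q_t\ge c_n-C(1+\Lambda_n)$. This proves (i).

Part (ii) follows from (10) for BIC and mPVC. For MPVC it follows from (9) with $d=1$, which gives $Q_t-Q_f\ge D^n_{tf}-c_n-C$. □

The proof of Proposition 1 combines tests with integrated likelihoods, as in Schwartz [12], and uses mixture martingales, as in Robbins [11]. We need tests whose two error probabilities are of very different orders.

**Lemma 2.** *Assume (A1) and (G). For $n\ge n_0$, $r>0$ and $T\ge2$ there is an event $E$, determined by $y_1,\ldots,y_n$, such that*
$$P(E^c)\le Ce^{-cV_n(r/T)},\qquad\sup_{\|h\|\ge r}P_{\beta+h}(E)\le e^{-T}.$$

*Proof.* Let $\eta^2=\gamma/(2M\kappa)$ and fix a finite $\eta/2$-net of the unit sphere. For $v$ in the net put $S=\{i\le n:|x_i'v|\ge\eta\|x_i\|\}$. For every $n_0\le m\le n$,
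$$\sum_{i\in S,\,i\le m}w_i\|x_i\|^2\ge v'I_mv-\eta^2\operatorname{tr}I_m\ge\gamma m/2.$$
The numbers $\phi_i=\min\{r^2/T^2,1/(ig_i)\}\le1$ are nonincreasing, so summation by parts gives
$$\sum_{i\in S}w_i\|x_i\|^2\phi_i\ge\frac\gamma2\sum_{i=n_0}^n\phi_i\ge\frac\gamma2\{V_n(r/T)-n_0\}.\tag{11}$$
Define
$$u_i=\tfrac12\eta r\|x_i\|\operatorname{sign}(x_i'v),\qquad Z=\sum_{i\in S}\{y_iu_i-\psi_i(u_i)\},\qquad E_v=\{Z\le-T\}.$$
Under the law $dP^*=e^ZdP$, the logit of $y_i$ is shifted by $u_i$ for $i\in S$, and $P^*(E_v)\le e^{-T}$.

Suppose that $\|h\|\ge r$ and $h/\|h\|$ is within $\eta/2$ of $v$. For $i\in S$, the shift $x_i'h$ then has the sign of $u_i$, and $|x_i'h|\ge|u_i|$. So $Z$ is stochastically larger under $P_{\beta+h}$ than under $P^*$, and $P_{\beta+h}(E_v)\le e^{-T}$.

To bound the other error put $z_i=u_i/T$. Markov's inequality gives
$$P(E_v^c)\le e\,\mathbf Ee^{Z/T}=\exp\Big[1-\sum_{i\in S}\Big\{\frac{\psi_i(Tz_i)}T-\psi_i(z_i)\Big\}\Big].$$
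Since $\psi_i$ is convex, $\psi_i(0)=0$ and $T\ge2$, the term in braces is at least
$$\frac{\psi_i(2z_i)}2-\psi_i(z_i)=\frac12\log\Big\{1+\frac{w_i(e^{z_i}-1)^2}{(1-\pi_i+\pi_ie^{z_i})^2}\Big\}\ge\frac12\log\{1+w_i(1-e^{-|z_i|})^2\}.$$
This is at least $cw_i\min(z_i^2,1)$, which by (G) is at least $cw_i\|x_i\|^2\phi_i$. Apply (11) and take $E=\bigcap_vE_v$. □

**Proof of Proposition 1.** Let $\rho=r/R$. For $\|h\|\le\rho$ the shifts $x_i'h$, $i\le N'$, are bounded by a constant. By (1), (2) and Doob's inequality for $\|s_n\|^2$, with probability at least $1-M\kappa/\lambda^2$,
$$G_n(h)\ge-\lambda-C_0\qquad\text{for all }\|h\|\le\rho,\ N\le n\le N'.\tag{12}$$

Take $E$ from Lemma 2 with parameters $N$, $r/4$, $T$, and note that $V_N(r/(4T))\ge V_N(r/T)/16$. Let $B=\{\|h\|\le r\}$ and $B'=\{r/4\le\|h\|\le r\}$. For $n\ge N$ the processes
$$U_n=\frac1{|B|}\int_Be^{G_n(h)}dh,\qquad U_n'=\frac{\mathbf 1_E}{|B|}\int_{B'}e^{G_n(h)}dh$$
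are nonnegative martingales, with means $1$ and at most $e^{-T}$. With probability at least $1-2e^{-\lambda}$, therefore, $U_n\le e^\lambda$ and $U'_n\le e^{\lambda-T}$ for all $n\ge N$. Assume that these bounds, (12) and $E$ all hold. This has the required probability.

Let $h\in B$. The ball with centre $h/2$ and radius $\rho/2$ lies in $B$ and has volume $(2R)^{-M}|B|$. On this ball $G_n\ge\{G_n(h)-\lambda-C_0\}/2$, by concavity and (12). The bound on $U_n$ yields
$$G_n(h)\le\Delta:=3\lambda+C_0+2M\log(2R).$$
If $\|h\|=r$, the same ball lies in $B'$, because $\rho\le r/2$. The bound on $U_n'$ then yields $G_n(h)\le\Delta-2T$.

Choose $C$ so that $\Delta\le C(\lambda+\log R)$, whence $\Delta\le T$. Then $G_n\le-T$ on the sphere $\|h\|=r$. Since $G_n$ is concave and $G_n(0)=0$, the same holds outside it. □

Proposition 3 rests on a covering lemma. Its proof uses random sampling in the manner of Clarkson and Shor [3] and of the shallow cuttings of Matoušek [7]. It also uses Dudley's approximation theorem [4] in the following form: a nonempty compact convex set in $\mathbf R^3$ of diameter at most $\Delta$, where $\Delta\ge1$, is contained in a convex polytope that has $O(\Delta)$ facets and lies within distance $1$ of the set. By Euler's formula, this polytope can be split into $O(\Delta)$ tetrahedra.

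Put $\nu=\log^4n$, and let $[u]$ denote $u$ truncated to the interval $[-\nu,\nu]$.

**Lemma 3.** *Let $n$ be large, let $1\le R\le n$, and let $z_i$ be at most $n$ vectors in the unit ball of $\mathbf R^4$. Call $h$ shallow if $\|h\|\le R$ and $z_i'h>\nu$ for at most $\nu$ indices $i$. The shallow points can be divided into at most $R\nu^{40}$ classes, on each of which every $[z_i'h]$ varies by at most $1/\nu$.*

*Proof. Step 1: sampling.* By Sauer's lemma there are at most $(n+1)^5$ index sets of the form $\{i:z_i'h>\theta\}$. Draw $\lceil\nu\rceil$ independent index sets $H_l$, including each index independently with probability $1/(2\nu)$. With probability at least
$$1-(n+1)^5\big(2^{-\nu}+\lceil\nu\rceil e^{-\nu/2}\big)>0,$$
the following two properties hold.

(a) Each set of the above form with at most $\nu$ elements misses some $H_l$.

(b) Each set of the above form with more than $\nu^2$ elements meets every $H_l$.

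Fix such sets. By (a), the convex sets $K_l=\{h:z_i'h\le\nu\text{ for all }i\in H_l\}$ cover the shallow points. Each of them contains $0$.

*Step 2: simplices.* For each $l$, each integer $0\le j\le\log_2R$ and each facet $F$ of the cube $[-2^j,2^j]^4$, apply Dudley's theorem to $K_l\cap F$ in the hyperplane of $F$. For each resulting tetrahedron, with vertices $v_1,\ldots,v_4$, form the simplex $\operatorname{conv}(0,2v_1,\ldots,2v_4)$.

These simplices cover all $h\in K_l$ with $1\le\|h\|_\infty\le R$, because some multiple $\mu h$ with $1/2<\mu\le1$ lies in one of the sets $K_l\cap F$. Each vertex $v$ of such a simplex has $\|v\|\le6R$, and $z_i'v\le2(\nu+1)\le4\nu$ for $i\in H_l$. By (b),
$$z_i'v>4\nu\quad\text{for at most }\nu^2\text{ indices }i.\tag{13}$$
Add a fixed triangulation of $[-1,1]^4$, whose vertices satisfy (13) trivially. We have covered the shallow points by $O(R\nu^2)$ simplices.

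*Step 3: subdivision.* Fix one simplex, and denote its vertices by $v_0,\ldots,v_4$. Call $i$ exceptional if $z_i'v_s>4\nu$ for some $s$. There are at most $5\nu^2$ exceptional indices. Hence $O(\nu^4)$ hyperplanes cut the simplex into $O(\nu^{16})$ parts on which each exceptional $[z_i'h]$ varies by at most $1/\nu$.

Write $h=\sum_s\mu_sv_s$ in barycentric coordinates. Subdivide further so that each $\log(\mu_s+1/R)$ varies by at most $\nu^{-3}$. This multiplies the number of parts by at most $\nu^{20}$.

For a nonexceptional $i$, the numbers $d_s=4\nu-z_i'v_s$ are nonnegative, and
$$Y(h):=\sum_s(\mu_s+1/R)d_s=4\nu+\tau-z_i'h,\qquad\text{where }\tau=\sum_sd_s/R=O(\nu).$$
Either $Y\equiv0$, or $\log Y$ varies by at most $\nu^{-3}$ on each part. As a function of $\log Y$, the quantity $[z_i'h]=[4\nu+\tau-Y]$ has Lipschitz constant at most $5\nu+\tau$. So it varies by $O(\nu^{-2})\le1/\nu$. The total number of parts is $O(R\nu^{38})$. □

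**Proof of Proposition 3.** For an index set $J$, let $G_J$ and $s_J$ be the corresponding parts of the sums $G_n$ and $s_n$.

*Step 1: observations of small leverage.* We use an outlier removal procedure similar to that of [5]. Put $\Sigma_J=\mathrm{Id}+\sum_{i\in J}w_ix_ix_i'$. Start from $J=\{1,\ldots,n\}$. As long as some $i\in J$ has $x_i'\Sigma_J^{-1}x_i>1/\log n$, remove it from $J$.

Each removal multiplies $\det\Sigma_J$ by $1-w_ix_i'\Sigma_J^{-1}x_i\le e^{-w_i/\log n}$. The determinant stays between $1$ and $(1+\kappa n)^M$. Hence the final set $J$, which is nonrandom, satisfies
$$\sum_{i\le n,\ i\notin J}w_i\le C\log^2n.\tag{14}$$

Let $\|h\|_J^2=h'\Sigma_Jh$ and $Z=(s_J'\Sigma_J^{-1}s_J)^{1/2}$, so that $\mathbf EZ^2\le M$. If $\|h\|_J^2\le\log n$, then $|x_i'h|\le1$ for all $i\in J$, and (2) gives
$$G_J(h)-\|h\|^2\le Z\|h\|_J-\|h\|_J^2/6.$$
When $36Z^2<\log n$, concavity shows that the left side is at most $3Z^2/2$ for all $h$. Therefore $\sup_{\|h\|\le1}G_J(h)=O_P(1)$.

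*Step 2: reduction to dimension four.* Replacing $(x_i,y_i)$ by $(-x_i,1-y_i)$ does not change $G_n$, so we may assume that all $\pi_i\le1/2$. With probability at least $1-1/n$, the removed observations with $\pi_i<n^{-2}$ all have response $0$. They then contribute at most $2/n$ to $G_n(h)$, for every $h$.

Let $H$ be the set of the other removed indices. For $i\in H$ we have $\alpha_i:=x_i'\beta\in[-2\log n,0]$. Write $G_H(h)=\Phi(0)-\Phi(h)$, where
$$\Phi(h)=\sum_{i\in H}\varphi_i(x_i'h),\qquad\varphi_i(u)=\log\{1+e^{(1-2y_i)(\alpha_i+u)}\}.$$
Each $\varphi_i$ is positive and monotone, and $|\varphi_i'|\le\varphi_i$. By (14),
$$\mathbf E\Phi(0)\le(2\log n+1)\sum_{i\in H}\pi_i=O(\log^3n).$$
So $\Phi(0)\le\nu/2$ with probability tending to one. Assume this. Each response $1$ adds at least $\log2$ to $\Phi(0)$, so at most $\nu$ responses in $H$ equal $1$.

Let $\|h\|\le r_n$ and $G_H(h)\ge0$, so that $\Phi(h)\le\nu/2$. Let $\bar h$ be the orthogonal projection of $h$ on $\beta^\perp$. For $i\in H$ and large $n$,
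$$|x_i'(h-\bar h)|\le2r_n\log n/\|\beta\|\le1/\nu.$$
Thus $\Phi(\bar h)\le e^{1/\nu}\Phi(h)\le\Phi(h)+1$. Put $u_i=x_i'\bar h$. Since $(1-2y_i)(\alpha_i+u_i)\le\varphi_i(u_i)\le\nu/2+1$, we obtain for $i\in H$
$$u_i<\nu-1\ \text{ if }y_i=0,\qquad u_i>-\nu+1\ \text{ if }y_i=1.\tag{15}$$
In particular, $u_i>\nu$ for at most $\nu$ indices $i\in H$.

*Step 3: covering.* Let $L=\max\{\sqrt n,\max_{i\le n}\|x_i\|\}=O(\sqrt n\log n)$. Since $M\le5$, we may identify $\beta^\perp$ with a subspace of $\mathbf R^4$. Apply Lemma 3 to the projections of $x_i/L$ on $\beta^\perp$, $i\in H$, with $R=Lr_n$. In each class that meets $\beta^\perp$ fix a nonrandom point $Lh^*\in\beta^\perp$.

By Step 2, $L\bar h$ is shallow. Let $h^*$ correspond to its class and put $u_i^*=x_i'h^*$. By (15),
$$u_i^*\le\max(u_i,-\nu)+1/\nu\ \text{ if }y_i=0,\qquad u_i^*\ge\min(u_i,\nu)-1/\nu\ \text{ if }y_i=1.$$
In both cases $\varphi_i(u_i^*)\le e^{1/\nu}\{\varphi_i(u_i)+n^2e^{-\nu}\}$. Summing over $H$ gives $\Phi(h^*)\le\Phi(\bar h)+1$, and hence $G_H(h)\le G_H(h^*)+2$.

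There are at most $R\nu^{40}$ points $h^*$, and $\mathbf Ee^{G_H(h^*)}=1$ for each of them. Markov's inequality and Step 1 now give
$$\sup_{\|h\|\le r_n}G_n(h)\le\log(R\nu^{40})+O_P(1)\le\tfrac12\log n-9\log\log n+O_P(1).\qquad\square$$
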